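# How Far Can Gradient Descent Train a Deep Linear ResNet from One Initialization?

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a set of targets can gradient descent learn from one initialization of a deep linear residual network, at a rate that does not deteriorate with depth? We determine the critical radius for nuclear-norm balls. Consider squared loss, width $m$, $k$ outputs, inputs of rank $r$, and fixed full-rank input and output maps, as the depth $L$ grows. Initial factors are invertible with bounded radial and shape coordinates. The depth-normalized steps are independent of the target and satisfy the standard descent inequality. The critical radius around $Y_0$ is then the singular value $\sigma_{k+r-m}(Y_0)$, read as $+\infty$ when $m\ge k+r$.

Below this radius, we construct an initialization that learns every target in the ball at one depth-independent linear rate. Above it, every initialization has a hard target. With a shape and step budget $1\le\theta=o(L)$, the optimal worst-case number of steps to reach a small fixed error is $(L/\theta)^{(1/2+o(1))L}$. Thus width $k+r$, known to suffice for depth-independent training of every bounded set of targets, is also necessary in this setting.

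The lower bound combines the Borsuk–Ulam theorem with a forward-invariance theorem that needs no small initial loss. The topological step extends to nonlinear neural ODEs with fixed full-rank linear input and output maps. Below width $k+r$, every continuous, loss-nonincreasing training rule with a fixed initialization has a two-point dataset on which it never beats the zero predictor.

## 1 Introduction

An initialization is chosen before the target is known, so it has to serve many targets. For a linear residual network of depth $L$ and width $m$, write

$$P(F)=F_L\cdots F_1,\qquad F_\ell=I+W_\ell,\qquad \mathcal E(F)=\tfrac12\|BP(F)A-Y\|_F^2,$$

where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{k\times m}$ are fixed and have ranks $r$ and $k$.

Anonymous (2027) describes invertible factorizations by two radial coordinates and a shape coordinate $\Theta_{\rm sh}$. That paper proves linear convergence of gradient descent (GD) in a basin where these coordinates are bounded. Its hypotheses cap the initial loss, and it leaves necessary conditions open. We ask: *how far can the target move before no initialization in any such basin trains at a depth-independent rate, and how long does training take beyond that point?*

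Throughout, dimensions are fixed and depth is large. The initialization and the steps are shared by all targets, and every step satisfies the descent inequality.

**The trainable radius.** For the ball $\|Y-Y_0\|_*\le\lambda$, the transition occurs at

$$\lambda=\sigma_{k+r-m}(Y_0).$$

Each additional unit of width moves the threshold up by one singular value, until it disappears at $m=k+r$. Below the threshold, a suitable initialization reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, uniformly in depth. The initial loss may lie above that of nonoptimal critical points.

For example, take $k=r$ and $Y_0=I$. The radius is $1$ at every width from $k$ to $2k-1$, and it is infinite at width $2k$.

**Training time beyond the radius.** Let $\theta\ge1$ bound the initial shape and the normalized step. Above the threshold, the best worst-case number $T_L$ of steps to reach a small fixed error satisfies

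$$\log T_L=\left(\tfrac12+o(1)\right)L\log(L/\theta)\qquad\text{as }L/\theta\to\infty.$$

The upper bound spends the whole shape budget on one interface. Shape weakens the guarantee of Anonymous (2027), but here a larger budget shortens the optimal training time.

**Trainability versus representability.** We show that GD keeps every factor invertible for a superexponentially long time. During that time, training deforms the initial network continuously in the target, through invertible maps. Below width $k+r$, the Borsuk–Ulam theorem prevents such a deformation from fitting the whole ball. The resulting hard target may be exactly representable.

**Contributions.** We prove (i) depth-independent linear convergence up to the exact radius; (ii) long-time invertibility without a small-loss assumption; (iii) matching exponents for the training time above the radius; and (iv) a width obstruction for nonlinear models with injective hidden maps. The lower bounds are worst-case statements, and the hard target depends on the initialization.

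## 2 Related Work

**Convergence of linear residual networks.** Hardt and Ma (2017) study the landscape near the identity. Bartlett et al. (2018) prove convergence from the identity for nearby or positive definite targets. Arora et al. (2019) assume approximate balance and a deficiency margin. Starting at $Y_0$, that margin holds throughout our ball only if $\lambda<\sigma_{\min}(Y_0)/2$.

The closest positive result is due to Zou et al. (2020). They show that width equal to input plus output dimension suffices, by placing inputs and outputs in disjoint coordinates and rescaling. Barboni et al. (2022) use this device for nonlinear neural ODEs. The case $m\ge k+r$ of our convergence theorem is essentially known from these works, and we borrow their device in the narrow case as well.

Zhang and Peyré (2026) obtain depth-uniform rates for two-layer linear residual blocks, assuming a bound on the residual path. For our model we prove such a bound. Wu et al. (2019) obtain time polynomial in depth from a zero last layer, which lies outside every basin considered here.

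**Imbalance and slow training.** Conservation of Gram differences and their second-order drift under GD are standard (Du et al., 2018; Arora et al., 2019). Anonymous (2027) relates them to shape. Min et al. (2023) derive rates from definite imbalance, an idea used in our upper bound, and Al Mamun et al. (2026) examine the optimality of those rates.

The closest lower bound is Shamir's (2019) $\exp(\Omega(L))$ bound for scalar networks. Determinant-sign obstructions for balanced square networks appear in Razin and Cohen (2020) and Luo et al. (2025). Sign arguments do not apply once there are spare hidden dimensions. Our bound holds at every width below $k+r$ and identifies the leading exponent.

**Topological limitations.** Dupont et al. (2019) and Zhang et al. (2020) describe functions that invertible residual models cannot represent. Kuehn and Kuntz (2023) use the Borsuk–Ulam theorem for this purpose. We apply it to the dependence of training on the data, in the tradition of topological lower bounds for algorithms (Smale, 1987).

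## 3 Setup and the Trainable Radius

**Model and objective.** Start from the loss $\frac12\|BP(F)A_0X-Y_{\rm raw}\|_F^2$. Here $A_0$ has full column rank, $B$ has full row rank $k$, and $X=U_X\Sigma_XV_X^\top$ is a compact SVD of rank $r\ge1$. Put $A=A_0U_X\Sigma_X$ and $Y=Y_{\rm raw}V_X$. The excess over the least-squares value is

$$\mathcal E=\tfrac12\|E\|_F^2,\qquad E=\widehat Y-Y,\qquad \widehat Y=BP(F)A.$$

Thus $m\ge\max(k,r)$, and the data need not be whitened. Let $\alpha=\sigma_{\min}(A)\sigma_{\min}(B)$ and $\beta=\|A\|_2\|B\|_2$. With $Q_\ell=F_L\cdots F_{\ell+1}$ and $R_\ell=F_{\ell-1}\cdots F_1$, the layer gradients and the full gradient norm are

$$G_\ell=Q_\ell^\top B^\top EA^\top R_\ell^\top,\qquad g=\Big(\sum_\ell\|G_\ell\|_F^2\Big)^{1/2}.$$

GD is $F^{(t+1)}=F^{(t)}-\eta_tG^{(t)}$. Its *interpolated path* joins successive iterates by segments, and segment $t$ takes *elapsed time* $\eta_t$.

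**Radial and shape coordinates.** Following Anonymous (2027), write invertible factors recursively as $F_\ell=O_\ell e^{Z_\ell}O_{\ell-1}^\top$, with $O_0=I$, $O_\ell$ orthogonal and $Z_\ell$ symmetric. Set

$$r_-=\sum_\ell\log\sigma_{\min}(F_\ell),\qquad r_+=\sum_\ell\log\|F_\ell\|_2,\qquad \Theta_{\rm sh}=L\sum_{\ell<L}\|Z_{\ell+1}-Z_\ell\|_2 .$$

The basin $\mathcal B(\rho,\theta)$ is defined by $r_-\ge-\rho$, $r_+\le\rho$ and $\Theta_{\rm sh}\le\theta$. It contains every orthogonal initialization.

**Training protocols.** A *$(\rho,\theta)$-protocol* for a target set $\mathcal Y$ consists of one initialization in $\mathcal B(\rho,\theta)$ and one sequence of steps $0<\eta_t\le\theta/L$. For every $Y\in\mathcal Y$ and every $t$, it must satisfy

$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac12\eta_tg_t^2. \tag{1}$$

Let $T_L(\mathcal Y,\varepsilon;\rho,\theta)$ be the least $T$ for which some protocol achieves $\mathcal E_T\le\varepsilon$ on all of $\mathcal Y$.

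For $Y_0\in\mathbb R^{k\times r}$ and $0<\lambda<\infty$, define

$$\mathcal Y=\{Y:\|Y-Y_0\|_*\le\lambda\},\qquad d=k+r-m,\qquad 
\sigma_\star=\begin{cases}\sigma_d(Y_0),&d\ge1,\\+\infty,&d\le0.\end{cases}$$

Singular values are listed in nonincreasing order, and $\|\cdot\|_*$ is their sum.

**Theorem 3.1 (Trainable radius).** *Fix $A,B,Y_0$ and $\lambda$.*

1. *If $\lambda<\sigma_\star$, there are $\rho,\eta_0>0$, $\theta\ge1$, $\mu\in(0,1)$ and $L_0$ such that, for every $L\ge L_0$, some $(\rho,\theta)$-protocol with constant step $\eta_0/L$ satisfies*
$$\mathcal E_t\le\tfrac12\lambda^2(1-\mu)^t\qquad\text{for all }Y\in\mathcal Y\text{ and }t\ge0 .$$
2. *If $\lambda>\sigma_\star$, fix any $\rho>0$ and $0<\varepsilon<\frac12(\lambda-\sigma_\star)^2$. There are $c,C>0$ such that, whenever $\theta\ge1$ and $L\ge C\theta$,*
$$\left(\frac{c\,L/\theta}{\log(L/\theta)}\right)^{(L-2)/2}\le T_L(\mathcal Y,\varepsilon;\rho,\theta)\le\left(\frac{CL}{\theta}\right)^{L/2}.$$

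**Corollary 3.2 (Width threshold).** *Every bounded target set admits protocols whose budgets $\rho,\theta$ and linear rate are uniform over all large depths if and only if $m\ge k+r$.*

This follows by taking $Y_0=0$.

## 4 Linear Convergence Below the Radius

The input and output coordinates must overlap in at least $d$ hidden dimensions. Our initialization assigns this overlap, which we call the *core*, to the top $d$ singular directions of $Y_0$. It separates and amplifies all other input and output directions. A small fraction of the layers at each end performs this change of coordinates, and the remaining layers start at the identity.

Two mechanisms control the core. The nuclear-norm constraint prevents two of its singular values from becoming small together. Its determinant also keeps its sign, which gives the following inequality for the last singular direction.

**Lemma 4.1 (One-sided gradient inequality).** *Let $K\ge1$, and let $V,Y\in\mathbb R^{d\times d}$ have positive determinants and Frobenius norms at most $K$. Assume $\sigma_d(Y)\ge1/K$ and, if $d\ge2$, $\sigma_{d-1}(V)\ge1/K$. Put*

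$$E=V-Y,\qquad z=\|E\|_F,\qquad\omega=\|V^\top E\|_F+\|EV^\top\|_F .$$

*If $a\ge0$, $0<\delta\le1$, and $Y$ has no singular value in $(a,z+\delta)$, then*

$$z^2-a^2\le C_K\,\omega^2/\delta^2 .$$

The lemma bounds the distance GD travels while approaching a critical loss level from above. The factors therefore remain well conditioned, and a Polyak–Łojasiewicz inequality carries the run through that level. There are at most $d$ positive levels to cross. Appendix A proves the lemma and Theorem 3.1(1).

## 5 Forward Invariance Without Small Loss

When the initial loss is large, the radial coordinates may leave any fixed basin. Invertibility lasts much longer.

**Theorem 5.1 (Long-time invertibility).** *Fix $A,B$ and any $\rho,\bar y>0$. There are $c,C>0$ such that the following holds for $\theta\ge1$ and $L\ge C\theta$. Suppose that $\|Y\|_F\le\bar y$, $F^{(0)}\in\mathcal B(\rho,\theta)$, and the steps $0<\eta_t\le\theta/L$ satisfy (1). Then all factors are invertible along the interpolated path up to elapsed time*

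$$S_L=\left(\frac{c\,L/\theta}{\log(L/\theta)}\right)^{(L-2)/2}.$$

The proof has two ingredients. First, the length of the GD path grows at most logarithmically in time. Second, the gradient acting on a small singular direction is exponentially small in depth, apart from leakage caused by imbalance. On at least half of the layers, this leakage is too weak to produce a singular factor along a path of logarithmic length. Appendix B gives the details.

## 6 Topological Obstructions Above the Radius

At initialization, the forward signal depends only on the input $x$. The readout direction associated with a label $y$ depends only on $y$. Fitting $x\mapsto y$ requires these two vectors to become positively correlated.

**Lemma 6.1 (Antipodal obstruction).** *Let $\mathcal U\subseteq\mathbb R^k$ be a nonzero subspace with $r+\dim\mathcal U>m$. Let $f(x,y,s)$ and $b(x,y,s)$ be continuous maps into $\mathbb R^m\setminus\{0\}$, defined for unit $x\in\mathbb R^r$, unit $y\in\mathcal U$ and $s\in[0,1]$. Assume that both change sign under $(x,y)\mapsto(-x,-y)$, that $f(x,y,0)$ is independent of $y$, and that $b(x,y,0)$ is independent of $x$. Then some $(x,y)$ satisfies*

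$$\langle f(x,y,1),b(x,y,1)\rangle\le0 .$$

**Hard rank-one perturbations.** Theorem 5.1 supplies the nonvanishing that this lemma requires.

**Theorem 6.2 (A hard target for every protocol).** *Fix $A,B,Y_0$, $\lambda>\sigma_\star$ and $\rho>0$. Let $\theta\ge1$, let $L/\theta$ be sufficiently large, and take $S_L$ from Theorem 5.1 with $\bar y=\|Y_0\|_F+\lambda$. For every $(\rho,\theta)$-protocol for $\mathcal Y$, there are unit vectors $x,y$ such that the target $Y_0+\lambda yx^\top$ satisfies*

$$\mathcal E_t\ge\tfrac12(\lambda-\sigma_\star)^2\qquad\text{for all }t\le S_L .$$

For $Y_0=0$, this says that GD does not improve on the zero predictor. For $Y_0=I$ and $k=r<m<2k$, the hard target has rank at least $k-1\ge d$. The construction in Appendix A.2 then represents it exactly with invertible factors.

**A matching protocol.** One unbalanced interface attains the exponent.

**Proposition 6.3.** *Fix $A,B$ and $\rho,\bar y,\varepsilon>0$. There is $C$ such that, for $\theta\ge1$ and $L\ge C\theta$, the initialization*

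$$F_1=e^{-\theta/L}I,\qquad F_2=\dots=F_L=I$$

*with a suitable constant step is a $(\rho,\theta)$-protocol for $\{\|Y\|_F\le\bar y\}$. It reaches error $\varepsilon$ on every such target within $(CL/\theta)^{L/2}$ steps.*

Theorem 6.2 and Proposition 6.3 together prove Theorem 3.1(2).

**Nonlinear residual models.** Consider a predictor $p_w(x)=B_wh_w(x)$, where $h_w:\mathbb R^r\to\mathbb R^m$. Assume that $h_w(x)$ and $B_w\in\mathbb R^{k\times m}$ are continuous in their arguments. For unit vectors $x,y$, the dataset $\{(x,y),(-x,-y)\}$ has loss

$$\mathcal L_{x,y}(w)=\tfrac12\|p_w(x)-y\|^2+\tfrac12\|p_w(-x)+y\|^2 .$$

The zero predictor has loss $1$. A *continuous training rule* is a continuous map $(x,y,t)\mapsto w_t(x,y)$ with $w_0$ constant and $w_t(-x,-y)=w_t(x,y)$. The last condition says that the rule depends only on the dataset.

**Theorem 6.4 (Nonlinear width obstruction).** *Let $m<k+r$. Suppose that a continuous training rule visits only parameters for which $h_w$ is injective and $B_w$ has rank $k$. Then, for every $T$, some dataset has $\mathcal L_{x,y}(w_T)\ge1$. If the rule never increases the loss, one dataset satisfies this for all $T$.*

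The injectivity and rank conditions are automatic for a neural ODE with Lipschitz vector fields and fixed full-rank linear input and output maps. The networks defining the vector fields may be arbitrarily large. Appendix C proves the results of this section.

## 7 Limitations and Conclusion

Within the protocols of Section 3, one singular value separates depth-independent training from superexponential training time. The cap on the initial loss in basin theorems therefore cannot be removed below width $k+r$.

The hard targets may form a very small set, so the lower bound does not exclude fast training of a fixed target from a random initialization. It also does not cover steps that violate (1), or line searches that depend discontinuously on the target.

The initialization below the radius is designed from $A,B,Y_0$ and $\lambda$. Its constants are independent of depth, but our estimates deteriorate rapidly with $d$ and as $\lambda\uparrow\sigma_\star$. We leave open the case $\lambda=\sigma_\star$ and the exact radius for Frobenius and operator-norm balls. The lower bound applies to those balls unchanged.

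## A Proof of Linear Convergence Below the Radius

We first assume $d\ge1$ and treat $d\le0$ at the end. After orthogonal changes of input and output coordinates,

$$Y_0=\operatorname{diag}(\Sigma,\Sigma'),\qquad \Sigma\in\mathbb R^{d\times d}\text{ diagonal},\qquad\Sigma\succeq\sigma_\star I .$$

For a matrix $H$, let $H_c$ be its leading $d\times d$ block, and let $H_o$ be $H$ with that block set to zero. In this appendix, the constants $c,C,c_0,c_1$ depend only on $Y_0$, $\lambda$ and the dimensions.

### A.1 Estimates for the core

**Lemma A.1 (Rank margin).** *Let $Y\in\mathcal Y$ and $\kappa=\sigma_\star-\lambda>0$. Then $\det Y_c>0$ and $\sigma_d(Y_c)\ge\kappa$. If $d\ge2$ and $\|V-Y_c\|_F\le\|Y-Y_0\|_F$, then $\sigma_{d-1}(V)\ge\kappa/\sqrt2$.*

*Proof.* The first two claims follow from $\|Y_c-\Sigma\|_2\le\lambda<\sigma_\star$.

Let $h_1\ge h_2\ge\cdots$ be the singular values of $H=Y-Y_0$. They dominate those of $H_c$, so Weyl's inequalities give

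$$\sigma_{d-1}(Y_c)\ge\sigma_\star-h_2\ge\kappa+(\|H\|_*-h_2),\qquad \sigma_d(Y_c)\ge\sigma_\star-h_1\ge\kappa+h_2 .$$

The nonnegative vector $(\|H\|_*-h_2,\,h_2)$ has length at least $\|H\|_F$. Adding $\kappa$ to both entries increases its length by at least $\kappa$. By the Eckart–Young theorem, $Y_c$ is thus at Frobenius distance at least $\kappa+\|H\|_F$ from the matrices of rank at most $d-2$. The distance of $V$ from that set is therefore at least $\kappa$. It is also at most $\sqrt2\,\sigma_{d-1}(V)$. □

*Proof of Lemma 4.1.* Since $z\le2K$, we may assume $a<z$ and $\omega\le1/(2K^2)$. Let $(\sigma,u,v)$ be the smallest singular triple of $V$. Put $y=u^\top Yv$ and write

$$E=(\sigma-y)uv^\top+E',\qquad E'=(I-uu^\top)E+uu^\top E(I-vv^\top).$$

The bound on $\sigma_{d-1}(V)$ gives $\|E'\|_F\le K\omega$, and $E'=0$ if $d=1$. Also,

$$z^2=(\sigma-y)^2+\|E'\|_F^2,\qquad\sigma|\sigma-y|=|v^\top V^\top Ev|\le\omega. \tag{2}$$

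Because $\|E'\|_2\le\sigma_d(Y)/2$, the matrix $Y+E'=V+(y-\sigma)uv^\top$ has positive determinant and least singular value at least $1/(2K)$. Its determinant is $(y/\sigma)\det V$, and $|y|$ is one of its singular values. Hence $y\ge1/(2K)$.

If $\sigma\ge\delta/(2K)$, then (2) gives $z\le C_K\omega/\delta$, as required. Otherwise $0<\sigma<\min(y,\delta/2)$, so

$$z^2\le y^2+K^2\omega^2,\qquad y\le z+\delta/2. \tag{3}$$

We now use the argument behind Temple's eigenvalue inequality. Set $b=z+\delta$ and $H=Y^\top Y-y^2I$. The identities $Yv=yu-E'v$, $Y^\top u=yv-E'^\top u$ and $u^\top E'v=0$ give

$$\|Hv\|\le C_K\omega,\qquad v^\top Hv=\|E'v\|^2\le K^2\omega^2 .$$

Since $Y^\top Y$ has no eigenvalue in $(a^2,b^2)$,

$$\begin{aligned}0&\le v^\top(Y^\top Y-a^2I)(Y^\top Y-b^2I)v\\&=\|Hv\|^2+(2y^2-a^2-b^2)\,v^\top Hv-(y^2-a^2)(b^2-y^2).\end{aligned}$$

By (3), $b^2-y^2\ge\delta^2/4$. Thus $y^2-a^2\le C_K\omega^2/\delta^2$, and the first inequality in (3) finishes the proof. □

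### A.2 The initialization and its gradient bounds

Split $\mathbb R^m$ into blocks of sizes $d$, $r-d$ and $k-d$. For $\Lambda\ge1$, define

$$A_\Lambda=\begin{pmatrix}\Sigma&0\\0&\Lambda I\\0&\Lambda^{-1}\Sigma'\end{pmatrix},\qquad 
B_\Lambda=\begin{pmatrix}I&0&0\\0&0&\Lambda I\end{pmatrix}.$$

Both have full rank, and $B_\Lambda A_\Lambda=Y_0$. Choose invertible matrices with $T_{\rm in}A=A_\Lambda$ and $BT_{\rm out}=B_\Lambda$.

If $T=OH$ is a polar decomposition, the $n$ layers $H^{1/n},\dots,H^{1/n},OH^{1/n}$ have product $T$. For a small $\nu>0$, put $n=\lceil\nu L\rceil$. Let the first $n$ layers of $F^{(0)}$ factor $T_{\rm in}$ in this way, and let the last $n$ factor $T_{\rm out}$. Set the middle layers to $I$.

The initial prediction is $Y_0$, and $r_\pm$ do not depend on $L$. The matrices $Z_\ell$ are constant on each of the three groups of layers, so

$$\Theta_{\rm sh}(F^{(0)})\le\nu^{-1}\big(\|\log H_{\rm in}\|_2+\|\log H_{\rm out}\|_2\big).$$

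Once $\Lambda$ and $\nu$ are fixed, these initializations therefore lie in one basin $\mathcal B(\rho,\theta)$ with $\theta\ge1$.

For a general $F$, define

$$\varrho=\Big(L\sum_\ell\|F_\ell-F_\ell^{(0)}\|_F^2\Big)^{1/2},\qquad\hat g=g/\sqrt L .$$

Write $\widehat Y=\tilde BN\tilde A$, where $\tilde A=F_n\cdots F_1A$, $\tilde B=BF_L\cdots F_{L-n+1}$, and $N$ is the product of the middle layers. For any set $\mathcal I$ of layers,

$$\sum_{\ell\in\mathcal I}\|F_\ell-F_\ell^{(0)}\|_F\le\varrho\sqrt{|\mathcal I|/L}. \tag{4}$$

On the ball $\varrho\le R$, the product of the norms of any set of factors is thus at most $e^R\max(1,\|T_{\rm in}\|_2)\max(1,\|T_{\rm out}\|_2)$. The product rule and Cauchy–Schwarz give

$$\hat g\le K,\qquad\|\nabla^2\mathcal E\|\le KL,\qquad\|\tilde A-A_\Lambda\|_2+\|\tilde B-B_\Lambda\|_2\le K\sqrt{n/L}. \tag{5}$$

Here $K\ge1$ may depend on $R$, $\Lambda$ and the fixed data, but not on $L$, $\nu$ or $Y\in\mathcal Y$.

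**Lemma A.2.** *There is $c_0>0$ with the following property. For every $R\ge1$, one can choose $\Lambda$ and $\nu$ so that, for all large $L$, all $Y\in\mathcal Y$, and all $F$ with $\varrho\le R$ and $\mathcal E(F)\le\mathcal E_0$:*

1. *$\hat g\ge c_0e^{-2\varrho}\|E\|_F$;*
2. *$(1+\varrho)\hat g\ge c_0(\omega+\|E_o\|_F)$, where $\omega=\|\widehat Y_c^\top E_c\|_F+\|E_c\widehat Y_c^\top\|_F$;*
3. *$\widehat Y_c$ is invertible.*

The constant $c_0$ does not depend on $R$. This will let us choose $R$ afterwards.

*Proof.* Take $\Lambda$ large in terms of $R$, as required below. Then take $\nu$ small and $L\ge4(1+R)^2$ large, so that $n\le L/4$ and the last bound in (5) is at most $\Lambda^{-2}$. The loss bound gives $\|\widehat Y\|_F\le C$.

*Claim 1.* Set $M=\tilde B^\top E\tilde A^\top$. It is within $C\Lambda^{-1}\|E\|_F$ of $B_\Lambda^\top EA_\Lambda^\top$, whose blocks include $E_{11}\Sigma$, $\Lambda E_{12}$, $\Lambda E_{21}\Sigma$ and $\Lambda^2E_{22}$. For large $\Lambda$,

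$$\|M\|_F\ge c\big(\|E\|_F+\Lambda\|E_o\|_F\big).$$

For a middle layer, write $N=Q_\ell'F_\ell R_\ell'$, so that $G_\ell=Q_\ell'^\top MR_\ell'^\top$. Each middle factor is within $1/2$ of $I$. By (4) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\sigma_{\min}(Q'_\ell)\sigma_{\min}(R'_\ell)\ge e^{-2\varrho}$. There are at least $L/2$ middle layers, so

$$\hat g\ge ce^{-2\varrho}\big(\|E\|_F+\Lambda\|E_o\|_F\big). \tag{6}$$

This proves the claim. For large $\Lambda$, it also gives $\|E_o\|_F+\Lambda^{-2}\|E\|_F\le\hat g$.

*Claim 2.* Let $j=\lceil L/(4(1+\varrho)^2)\rceil$, so that $j\le L/(2(1+\varrho)^2)$. By (4), partial products within the first $j$ or the last $j$ middle layers have norm at most $e^2$, as do their inverses. On these two groups, respectively, use

$$N^\top M=(F_\ell R_\ell')^\top G_\ell R_\ell'^{-\top},\qquad MN^\top=Q_\ell'^{-\top}G_\ell(Q_\ell'F_\ell)^\top .$$

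Summing squared norms over each group gives

$$\|N^\top M\|_F+\|MN^\top\|_F\le C(1+\varrho)\hat g. \tag{7}$$

Let $J$ denote the inclusion of the first $d$ coordinates into any of our spaces. We have the exact identities

$$(\tilde AJ)^\top N^\top MJ=J^\top\widehat Y^\top E\,(\tilde A^\top J),\qquad 
J^\top MN^\top(\tilde B^\top J)=(\tilde BJ)^\top E\widehat Y^\top J .$$

Up to errors of norm at most $\Lambda^{-2}$, both $\tilde AJ$ and $\tilde A^\top J$ equal $J\Sigma$, while $\tilde BJ$ and $\tilde B^\top J$ equal $J$. Moreover, $(\widehat Y^\top E)_c$ and $(E\widehat Y^\top)_c$ differ from $\widehat Y_c^\top E_c$ and $E_c\widehat Y_c^\top$ by at most $C\|E_o\|_F$. Therefore

$$\omega\le C\big(\|N^\top M\|_F+\|MN^\top\|_F+\|E_o\|_F+\Lambda^{-2}\|E\|_F\big).$$

The claim follows from (6) and (7).

*Claim 3.* Up to an error of norm at most $Ce^R/\Lambda$, the prediction equals

$$B_\Lambda NA_\Lambda=\begin{pmatrix}N_{11}\Sigma&\Lambda N_{12}+\Lambda^{-1}N_{13}\Sigma'\\ \Lambda N_{31}\Sigma&\Lambda^2N_{32}+N_{33}\Sigma'\end{pmatrix}.$$

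Since $\|\widehat Y\|_F\le C$ and $\|N\|_2\le e^R$, the blocks $N_{12},N_{31},N_{32}$ have norm at most $Ce^R/\Lambda$. Setting them to zero makes $N$ block triangular in the order $(2,1,3)$.

We have $\sigma_{\min}(N)\ge e^{-2R}$. For large $\Lambda$, the triangular matrix thus has least singular value at least $e^{-2R}/2$. Its inverse contains $N_{11}^{-1}$ as a block, so $\sigma_{\min}(N_{11})\ge e^{-2R}/2$. Finally, $\widehat Y_c$ is within $Ce^R/\Lambda$ of $N_{11}\Sigma$, and hence is invertible for large $\Lambda$. □

### A.3 Proof of Theorem 3.1(1)

We choose $R$ at the end, independently of $\Lambda$ and $\nu$. Use Lemma A.2 and the step $\eta_0/L$, where $\eta_0=1/K$. Put

$$z_t=\|E^{(t)}\|_F,\qquad s_t=\eta_0\sum_{u<t}\hat g_u .$$

Then $\varrho(F^{(t)})\le s_t$ and $z_0\le\lambda$. If $z_t=0$, the run is stationary from then on, so we consider only steps with $z_t>0$.

**Estimates before exit.** Suppose $s_t\le R-1$. By (5), the next step increases $s_t$ by at most $1$, so its segment stays in the ball $\varrho\le R$. The Hessian bound gives (1) and keeps the loss at most $\mathcal E_t$ on the whole segment. In particular,

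$$s_{t+1}-s_t\le(z_t^2-z_{t+1}^2)/\hat g_t. \tag{8}$$

By Lemma A.2(3) and continuity, $\det\widehat Y_c$ remains positive. Lemma A.1 then allows us to apply Lemma 4.1 to $(\widehat Y_c,Y_c)$, with a constant that depends only on $Y_0$ and $\lambda$.

Since $z_t^2=\|E_c\|_F^2+\|E_o\|_F^2$, Lemma A.2 yields $c_1\in(0,1]$, independent of $R$, such that

$$\hat g_t\ge c_1e^{-2s_t}z_t, \tag{9}$$

$$\hat g_t\ge\frac{c_1\delta}{1+s_t}\sqrt{z_t^2-a^2}. \tag{10}$$

Inequality (10) holds whenever $0\le a<z_t$, $0<\delta\le1$, and $Y_c$ has no singular value in $(a,z_t+\delta)$.

**Crossing one interval.** The singular values of $Y_c$ divide $(0,\infty)$ into at most $d+1$ intervals $(a,b]$, the last of which is unbounded. Suppose that $z_t$ first lies in one of them at time $t_0$, and that $s_{t_0}\le p$. Set

$$\delta=\delta(p)=\tfrac12c_1e^{-2(p+1)}.$$

If $s_u\le p+1$, then (8) and (9) give $s_{u+1}-s_u\le(z_u-z_{u+1})/\delta$. By induction, $s_t\le p+1$ as long as $z_t\ge z_{t_0}-\delta$. At the first time that $z_t<z_{t_0}-\delta$, we therefore have $s_t\le p+2$.

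From then on $z_t+\delta\le b$, so (10) applies while $z_t>a$. Put $\zeta_t=\sqrt{z_t^2-a^2}\le\lambda$. For each step that stays in the interval, (8) and (10) give

$$1+s_{t+1}\le(1+s_t)\exp\Big(\frac{2(\zeta_t-\zeta_{t+1})}{c_1\delta}\Big).$$

The step leaving the interval adds at most $1$. Hence, throughout the visit and at the time of leaving,

$$s_t\le\Psi(p):=(p+3)\exp\Big(\frac{2\lambda}{c_1\delta(p)}\Big).$$

**Closing the argument.** The function $\Psi$ is increasing, satisfies $\Psi(p)\ge p$, and does not depend on $R$. Choose $R=1+\Psi^{\circ(d+1)}(0)$, where the exponent denotes iteration.

If there were a first time with $s_t>R-1$, all preceding steps would satisfy the estimates above. Since $z_t$ is nonincreasing, it visits each interval at most once. This gives $s_t\le R-1$, a contradiction.

Thus (1) and (9) hold at all times, and

$$\mathcal E_{t+1}\le\big(1-\eta_0c_1^2e^{-4R}\big)\mathcal E_t .$$

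If $d\le0$, use an empty core, blocks of sizes $r$ and $k$, and $\Sigma'=Y_0$. Pad $A_\Lambda$ and $B_\Lambda$ with $m-k-r$ zero rows and columns, respectively. Now $E_o=E$, so for large $\Lambda$, (6) gives both (9) and (10) with $a=0$. The same argument applies with one interval. □

## B Proof of Long-Time Invertibility

Assume the hypotheses of Theorem 5.1, with $L/\theta$ sufficiently large. Constants now depend only on $A,B,\rho,\bar y$. Define

$$\bar{\mathcal E}=\tfrac12(\beta e^\rho+\bar y)^2,\qquad\Delta=4(1+\bar{\mathcal E})\frac\theta L,\qquad D_\ell=F_{\ell+1}^\top F_{\ell+1}-F_\ell F_\ell^\top .$$

Then $\mathcal E_0\le\bar{\mathcal E}$ and $1/L\le\Delta\le1$.

### B.1 Imbalance and factor norms

The first estimates follow Anonymous (2027). At initialization, the largest eigenvalues of the $Z_\ell$ have mean at most $\rho/L$, and the smallest have mean at least $-\rho/L$. Each varies by at most $\theta/L$ across layers. Thus all initial squared singular values lie in $[1/2,2]$.

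We have $D_\ell=O_\ell(e^{2Z_{\ell+1}}-e^{2Z_\ell})O_\ell^\top$. The identity $e^U-e^V=\int_0^1e^{(1-s)U}(U-V)e^{sV}\,ds$ then gives $\sum_\ell\|D_\ell^{(0)}\|_2\le4\theta/L$.

Because $G_\ell F_\ell^\top=F_{\ell+1}^\top G_{\ell+1}$,

$$D_\ell(F-hG)=D_\ell(F)+h^2\big(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top\big). \tag{11}$$

Descent gives

$$\sum_t\eta_t^2g_t^2\le2\bar{\mathcal E}\sup_t\eta_t\le\Delta/2. \tag{12}$$

Define the time-independent numbers

$$\delta_\ell=\|D_\ell^{(0)}\|_2+\sum_t\eta_t^2\big(\|G_\ell^{(t)}\|_F^2+\|G_{\ell+1}^{(t)}\|_F^2\big).$$

Then $\sum_\ell\delta_\ell\le\Delta$, and $\|D_\ell\|_2\le\delta_\ell$ along the whole interpolated path. By Weyl's inequality, the ordered squared singular values of any two layers differ by at most $\Delta$.

**Lemma B.1.** *Every iterate satisfies $\max_\ell\|F_\ell\|_2\le3$. For iterate $t$, this uses descent only in the preceding steps.*

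*Proof.* Let $\Pi_A$ and $\Pi_B$ be the orthogonal projections onto the ranges of $A$ and $B^\top$. GD never changes $F_1(I-\Pi_A)$ or $(I-\Pi_B)F_L$, so both have squared norm at most $2$.

Suppose a unit vector $x_0$ in the range of $A$ has $\|F_1x_0\|^2>4$. Put $x_j=F_jx_{j-1}$ and $a_j=\|x_j\|^2/\|x_{j-1}\|^2$. Cauchy–Schwarz gives $\|x_j\|^2\le\|F_j^\top x_j\|\,\|x_{j-1}\|$. Hence

$$a_{j+1}\ge\|F_j^\top x_j\|^2/\|x_j\|^2-\delta_j\ge a_j-\delta_j .$$

All $a_j$ therefore exceed $3$, and

$$\|\Pi_Bx_L\|^2\ge(a_L-2)\|x_{L-1}\|^2\ge3^{L-1}.$$

This gives $\|\widehat Y\|_2\ge\alpha3^{(L-1)/2}$, which contradicts $\|\widehat Y\|_F\le\bar y+\sqrt{2\bar{\mathcal E}}$ for large $L$. Thus $\|F_1\|_2^2\le4+2$, and $\|F_\ell\|_2^2\le6+\Delta\le9$ for every $\ell$. □

### B.2 Logarithmic path length

**Lemma B.2.** *For every $\gamma>0$,*

$$\sum_{t:\,g_t\ge\gamma}\eta_tg_t\le C\log(1+\bar{\mathcal E}/\gamma).$$

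*Proof.* We first prove a Łojasiewicz-type inequality with a constant independent of depth. The identities

$$A^\top F_1^\top G_1=\widehat Y^\top EA^\top,\qquad G_LF_L^\top B^\top=B^\top E\widehat Y^\top$$

and Lemma B.1 give $\|\widehat Y^\top E\|_2+\|E\widehat Y^\top\|_2\le Cg$.

Consider the block row $H=[\,\widehat Y\ \ E\,]$. Since $Y=\widehat Y-E$, the matrix $HH^\top$ is within $Cg$ of $YY^\top$. Also, $H^\top H$ is within $Cg$ of $\operatorname{diag}(\widehat Y^\top\widehat Y,E^\top E)$. After padding with zeros, $HH^\top$ and $H^\top H$ have the same ordered spectrum.

Weyl's inequality therefore matches the $r$ eigenvalues of $E^\top E$, within $Cg$, to distinct positions in the padded spectrum of $YY^\top$. Summing them gives

$$\operatorname{dist}(\mathcal E,\mathcal V)\le Cg,\qquad\mathcal V=\Big\{\tfrac12\sum_{i\in \mathcal I}\sigma_i(Y)^2:\ \mathcal I\subseteq\{1,\dots,\min(k,r)\}\Big\}.$$

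By (1), the intervals $I_t=[\mathcal E_t-\frac12\eta_tg_t^2,\ \mathcal E_t]$ lie in $[0,\bar{\mathcal E}]$ and have disjoint interiors. By (12), $\eta_tg_t\le1$. Hence $\operatorname{dist}(v,\mathcal V)\le Cg_t$ for every $v\in I_t$. If $g_t\ge\gamma$, then

$$\eta_tg_t=\frac{2|I_t|}{g_t}\le C\int_{I_t}\frac{dv}{\gamma+\operatorname{dist}(v,\mathcal V)} .$$

Sum over $t$ and use $|\mathcal V|\le2^r$. □

### B.3 Gradients on small singular directions

Set

$$\tau=\Delta\log(1/\Delta),\qquad\gamma=(2\tau)^{(L-1)/2}.$$

For large $L/\theta$, we have $16m^2\Delta\le\tau\le1/2$.

**Lemma B.3.** *There are time-independent $\chi_\ell\ge0$ with $\sum_\ell\chi_\ell\le256m^2\Delta/\tau$ and the following property. At any iterate with invertible factors, every singular triple $(\sigma,u,v)$ of $F_\ell$ with $\sigma^2\le\tau$ satisfies*

$$|u^\top G_\ell v|\le C\gamma+\chi_\ell\|G_\ell\|_F .$$

*Proof.* We use an invariant-cone argument along the layers. Put $w=\tau/(4m)$ and $\xi=1-1/(32m)$, so that $\Delta/w\le1/(4m)$.

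*A common gap.* Divide $[\tau,2\tau]$ into $2m$ equal intervals. The interior of at least one contains no eigenvalue of $F_1^\top F_1$. Its middle half $(a,a+w)$ contains no squared singular value of any layer, and all layers have equally many squared singular values in $[0,a]$.

Let $p_j$ and $q_j$ be the spectral projections of $F_j^\top F_j$ and $F_jF_j^\top$ for $[0,a]$. Then $F_jp_j=q_jF_j$. The matrix $H=(I-q_j)p_{j+1}$ satisfies

$$F_jF_j^\top H-HF_{j+1}^\top F_{j+1}=-(I-q_j)D_jp_{j+1}.$$

The first term has norm at least $(a+w)\|H\|_2$, and the second has norm at most $a\|H\|_2$. This gives the Davis–Kahan bound $\|(I-q_j)p_{j+1}\|_2\le\delta_j/w$.

*Contracting subspaces.* Define $\mathcal S_L=\operatorname{range}q_L$ and $\mathcal S_{j-1}=F_j^{-1}\mathcal S_j$. Let $b_j$ be the norm of $I-q_j$ restricted to $\mathcal S_j$. We prove by backward induction that

$$b_j\le\chi_j^+:=\frac1w\sum_{i=j}^{L-1}\xi^{\,i-j}\delta_i\le\frac1{4m}. \tag{13}$$

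This holds for $j=L$. Assume it for $j$, and take a unit vector $x\in\mathcal S_{j-1}$. Since $\|q_jF_jx\|^2\le a$ and $a+w\le8mw$,

$$\|F_jx\|^2\le\frac a{1-b_j^2}\le(a+w)\,\frac{1-1/(8m)}{1-1/(16m)}\le\xi^2(a+w)\le2\tau. \tag{14}$$

Consequently,

$$\|(I-p_j)x\|\le\|(I-q_j)F_jx\|/\sqrt{a+w}\le\xi b_j .$$

For $j\ge2$, this gives $b_{j-1}\le\delta_{j-1}/w+\xi b_j$, which completes the induction.

*The gradient estimate.* The vector $u$ lies in the range of $q_\ell$, which has the same dimension as $\mathcal S_\ell$. The largest principal angle between subspaces of equal dimension is symmetric. By (13) and (14), the projection $u'$ of $u$ onto $\mathcal S_\ell$ therefore satisfies

$$\|u'\|\le1,\qquad\|u-u'\|\le\chi_\ell^+,\qquad\|Q_\ell u'\|\le(2\tau)^{(L-\ell)/2}.$$

Apply the same argument to the layers $F_L^\top,\dots,F_1^\top$. It gives a vector $v'$ with

$$\|v-v'\|\le\chi_\ell^-:=\frac1w\sum_{i=1}^{\ell-1}\xi^{\,\ell-1-i}\delta_i,\qquad\|R_\ell^\top v'\|\le(2\tau)^{(\ell-1)/2}.$$

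The gradient formula now yields $|u'^\top G_\ell v'|\le\beta\sqrt{2\bar{\mathcal E}}\,\gamma$. Replacing $(u',v')$ by $(u,v)$ costs at most $\chi_\ell\|G_\ell\|_F$, where $\chi_\ell=\chi_\ell^++\chi_\ell^-$.

These numbers do not involve the gap location $a$, so they are independent of time. Their sum is at most $2\Delta/(w(1-\xi))=256m^2\Delta/\tau$. □

### B.4 Proof of Theorem 5.1

There is a fixed set $\mathcal J$ of at least $L/2$ layers on which $\chi_\ell\le512m^2\Delta/(\tau L)$. Define

$$\Phi(F)=\frac1{|\mathcal J|}\sum_{\ell\in\mathcal J}\|H_\ell\|_F^2,\qquad H_\ell=(\tau I-F_\ell^\top F_\ell)_+ ,$$

where $(\cdot)_+$ denotes the positive part of a symmetric matrix. Initially $\Phi=0$.

If some factor on the interpolated path is singular, every layer has a squared singular value at most $\Delta\le\tau/2$. At such a point, $\Phi\ge\tau^2/4$.

The Frobenius norm of the positive part equals the distance to the negative semidefinite cone. Replacing $F_\ell$ by $F_\ell-hG_\ell$ therefore changes $\|H_\ell\|_F^2$ to at most

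$$\|H_\ell+h(F_\ell^\top G_\ell+G_\ell^\top F_\ell)\|_F^2\le\|H_\ell\|_F^2+4h\langle F_\ell H_\ell,G_\ell\rangle+36h^2\|G_\ell\|_F^2 .$$

In terms of the singular triples of $F_\ell$,

$$\langle F_\ell H_\ell,G_\ell\rangle=\sum_i\sigma_i(\tau-\sigma_i^2)_+\,u_i^\top G_\ell v_i .$$

Apply Lemma B.3 and average over $\mathcal J$. At every invertible iterate, and for $0\le h\le\eta_t$,

$$\Phi(F-hG)-\Phi(F)\le C\tau^{3/2}h\Big(\gamma+\frac{\Delta}{\tau L^{3/2}}\,g\Big)+\frac{Ch^2g^2}L. \tag{15}$$

Suppose that the first singular point occurs at elapsed time $S=\sum_th_t$. Here $h_t=\eta_t$, except possibly on the last segment. Separating the steps with $g_t<\gamma$ and using Lemma B.2 gives

$$\sum_th_tg_t\le\gamma S+CL\log(1/\Delta).$$

Sum (15), using (12) and $\tau=\Delta\log(1/\Delta)$:

$$\tau^2/4\le C\tau^{3/2}\big(\gamma S+L^{-1/2}\big)+C\Delta/L .$$

We have $1/L\le\Delta$, and $\Delta/\tau\to0$ as $L/\theta\to\infty$. The terms not involving $S$ thus total at most $\tau^2/8$. It follows that

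$$S\ge c\sqrt\tau/\gamma\ge c'(2\tau)^{-(L-2)/2}.$$

Finally, $\tau\le C(\theta/L)\log(L/\theta)$. Taking the constant in $S_L$ small enough gives $S>S_L$. □

## C Proofs of the Obstructions and the Matching Upper Bound

### C.1 Proof of Lemma 6.1

The Borsuk–Ulam theorem states that every continuous odd map $S^n\to\mathbb R^m$ with $n\ge m$ has a zero (Matoušek, 2003).

Suppose that the inner product in the lemma is always positive. For each $(x,y)$, concatenate three paths:

1. follow $f(x,y,s)$ from $s=0$ to $s=1$;
2. follow the segment from $f(x,y,1)$ to $b(x,y,1)$;
3. follow $b(x,y,s)$ from $s=1$ back to $s=0$.

The segment avoids zero because its endpoints have positive inner product. We obtain a continuous, nowhere-zero map $\Gamma(x,y,\varphi)$, for $\varphi\in[0,\pi/2]$, that is odd in $(x,y)$. It is independent of $y$ at $\varphi=0$ and independent of $x$ at $\varphi=\pi/2$.

These are exactly the identifications made by the quotient map

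$$(x,y,\varphi)\mapsto(x\cos\varphi,\ y\sin\varphi)$$

onto the unit sphere of $\mathbb R^r\oplus\mathcal U$. Thus $\Gamma$ defines a continuous odd map from that sphere into $\mathbb R^m\setminus\{0\}$. The sphere has dimension at least $m$, a contradiction. □

### C.2 Proof of Theorem 6.2

Since $\lambda>\sigma_\star$, we have $d\ge1$. Let $\mathcal U$ be the orthogonal complement of the top $d-1$ left singular vectors of $Y_0$. Then $r+\dim\mathcal U=m+1$. Also, $|y^\top Y_0x|\le\sigma_\star$ for all unit $x\in\mathbb R^r$ and unit $y\in\mathcal U$.

Put $T=\lfloor S_L\rfloor$ and $Y(x,y)=Y_0+\lambda yx^\top\in\mathcal Y$. Let $P_s(x,y)$, for $s\in[0,1]$, be the product along the first $T$ segments of the run with this target, with time rescaled to $[0,1]$.

This map is continuous and is unchanged by $(x,y)\mapsto(-x,-y)$. At $s=0$ it does not depend on $(x,y)$. Since $\eta_t\le1$, Theorem 5.1 shows that it is always invertible.

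Apply Lemma 6.1 to

$$f(x,y,s)=P_s(x,y)Ax,\qquad b(x,y,s)=B^\top y .$$

It gives $(x,y)$ with $y^\top\widehat Y^{(T)}x\le0$. On the other hand, $y^\top Y(x,y)\,x\ge\lambda-\sigma_\star$. Hence $\mathcal E_T\ge\frac12(\lambda-\sigma_\star)^2$. By descent, the same bound holds at every earlier iterate. □

### C.3 Proof of Proposition 6.3

The initialization has $r_\pm=-\theta/L$ and $\Theta_{\rm sh}=\theta$. It therefore belongs to $\mathcal B(\rho,\theta)$ when $L/\theta$ is large.

Choose a constant $K\ge2$ such that the gradient and Hessian of $\mathcal E$ have norm at most $K^L$ whenever $\max_\ell\|F_\ell\|_2\le4$ and $\|Y\|_F\le\bar y$. Take $\eta=K^{-L}\le\theta/L$.

Suppose that all steps before time $t$ satisfy (1). Lemma B.1 bounds the current factor norms by $3$, and the next step has length at most $1$. The Hessian bound thus holds on its segment, so this step also satisfies (1). By induction, we have a protocol.

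Initially,

$$D_1=(1-e^{-2\theta/L})I\succeq(\theta/L)I,\qquad D_\ell=0\quad(\ell\ge2).$$

By (11) and (12), the total drift of these matrices is at most $4\eta\bar{\mathcal E}\le\theta/(2L)$. Hence $F_\ell^\top F_\ell\succeq\frac\theta{2L}I$ for all $\ell\ge2$ and all times.

As long as $\mathcal E_t>\varepsilon$,

$$g_t\ge\|G_1^{(t)}\|_F\ge\gamma_0:=\alpha\sqrt{2\varepsilon}\,\Big(\frac\theta{2L}\Big)^{(L-1)/2}.$$

Lemma B.2 bounds the number of such steps by

$$\frac{C\log(1+\bar{\mathcal E}/\gamma_0)}{\eta\gamma_0}\le CK^L\Big(\frac{2L}\theta\Big)^{(L-1)/2}L\log\frac L\theta\le\Big(\frac{C'L}\theta\Big)^{L/2},$$

where the constants may now also depend on $\varepsilon$. □

### C.4 Proof of Theorem 6.4

Fix $T$ and write $w=w_{sT}(x,y)$ for $s\in[0,1]$. Define

$$f(x,y,s)=h_w(x)-h_w(-x),\qquad b(x,y,s)=B_w^\top y .$$

These maps are nonzero by the injectivity and rank assumptions. They satisfy the other hypotheses of Lemma 6.1 with $\mathcal U=\mathbb R^k$. For the resulting pair $(x,y)$, expanding the squares gives

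$$\mathcal L_{x,y}(w_T)\ge1-\langle y,\ p_{w_T}(x)-p_{w_T}(-x)\rangle\ge1 .$$

The set of pairs with loss at least $1$ at time $T$ is therefore nonempty and compact. If the loss never increases, these sets decrease with $T$, so their intersection is nonempty. □
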